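# Listing dominated points: from $(p-1)!$ to $p\ln p$ solver calls per nondominated point on random multiobjective knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Decomposition methods for multiobjective integer programming avoid dominated points and spend one solver call on each search zone. We show that listing dominated points on purpose can remove almost all of these calls. Our algorithm interleaves the defining point algorithm with a ranking routine whose subproblems add $O(p)$ linear constraints and no variables, where $p$ is the number of objectives. We analyze it on random knapsack and unconstrained binary problems with uniformly distributed real coefficients, for fixed $p$ and a growing number of variables. With probability tending to one, it makes at most $c_p$ calls per nondominated point, where $c_p\sim p\ln p$ and $c_{10}<40$. On the same instances, every method that proves completeness by standard ε-constraint, Tchebychev or weighted sum scalarizations needs $(1-o(1))(p-1)!$ calls per point. A randomized variant, which only adds a lower bound on the minimized objective to the ε-constraint problem, needs $O(p^{5/2}\log^2p)$ calls per point. All bounds count solver calls, not running time.

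**Keywords** Multiobjective optimization · Objective space algorithms · Local upper bounds · Ranking · Average-case analysis

## 1 Introduction

Objective space methods compute the nondominated set $Z_N$ of a multiobjective integer program by calling a single-objective solver. Their cost depends on the number of calls and on the difficulty of each call. Disjunctive models need only $|Z_N|+1$ calls, but they add binary variables for every point found (Sylva and Crema 2004). Decomposition methods keep the calls simple and make more of them; see Kirlik and Sayın (2014), Dächert and Klamroth (2015), Klamroth et al. (2015) and Tamby and Vanderpooten (2021). Dächert et al. (2024) give strong numerical evidence for the second approach. Their *defining point algorithm* (DPA) makes $O(|Z_N|^{\lfloor p/2\rfloor})$ calls, and they test it with up to ten objectives.

We ask whether simple calls can be made to scale with the number of objectives on typical instances. Sections 1.1 and 1.2 describe the results and the models. Section 2 presents the algorithm and a bound that holds for every instance. Sections 3 and 4 analyze the outcome sets of random problems, and Sect. 5 proves the main theorems. Related work is reviewed in Sect. 6.

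### 1.1 Challenges with many objectives

On knapsack problems with ten objectives and 15 items, DPA solves about 364,000 integer programs to find about 238 points (Dächert et al. 2024, Table 14). These problems have at most $2^{15}$ feasible solutions. On assignment problems with 120 feasible solutions, it solves more than 72,000 (their Table 16). Listing every solution would have taken fewer calls.

Large problems have exponentially many solutions, so they cannot all be listed. We show that it suffices to list a thin layer of them. For the random problems defined below, with $p$ fixed and $n\to\infty$, we prove the following.

- Ranking by local weighted sums gives at most $c_p$ calls per nondominated point, with $c_p\sim p\ln p$ (Theorem 2).
- Ranking within ε-constraint problems gives $O(p^{5/2}\log^2p)$ calls per point (Theorem 3).

For comparison, standard scalarizations need $(1-o(1))(p-1)!$ calls per point, whatever the decomposition and the selection rule (Theorem 4).

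| $p$ | 5 | 6 | 8 | 10 |
|---|---|---|---|---|
| Standard scalarizations, asymptotic lower bound | 24 | 120 | 5,040 | 362,880 |
| Algorithm 1, asymptotic upper bound | 17 | 21 | 31 | 40 |

The algorithm sees the problem only through the solver. Its mesh parameter depends on $n$, but it uses neither the coefficients nor their distribution.

### 1.2 Problem formulation and notation

We consider $\min\{f(x):x\in X\}$ with $X$ finite and nonempty, $f=(f_1,\dots,f_p)$ linear, and $p\ge2$. The elements of $Z=f(X)$ are *outcomes*. The relations $\leqq$ and $<$ are componentwise, $e^i$ is the $i$th unit vector, and $\bar z=(z_1,\dots,z_{p-1})$.

Fix a large upper bound $M$. The *search region* of $N\subseteq Z$ consists of the real points $z<(M,\dots,M)$ such that no point of $N$ is $\leqq z$. It is the union of the *search zones* $\{z:z<u\}$ of the *local upper bounds* $u\in U(N)$. A vector $u\leqq(M,\dots,M)$ lies in $U(N)$ if and only if two conditions hold (Klamroth et al. 2015):

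- no point of $N$ is $<u$;
- each component $u_i\ne M$ has a *defining point* $z\in N$ with $z_i=u_i$ and $z_j<u_j$ for $j\neq i$.

In both random models, $a_1,\dots,a_n\in\mathbb R^D$ are independent, $z(x)=\sum_jx_ja_j$ for $x\in\{0,1\}^n$, and $f(x)$ consists of the first $p$ components of $z(x)$.

**(A) Unconstrained problems.** Here $D=p$ and $X=\{0,1\}^n$. The $a_j$ are uniform on a convex body $K$ with the origin in its interior. This allows correlated objectives.

**(B) Knapsack problems.** Here $D=p+1$ and the $a_j$ are uniform on $[-1,0]^p\times[0,1]$. They list the negated profits and the weight of an item. The capacity is a fixed fraction $\rho\in(0,1)$ of the total weight.

Subproblems may contain strict inequalities. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We write $\Gamma(p,V)=\int_V^\infty t^{p-1}e^{-t}\,dt$.

## 2 A defining point algorithm with ranking

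### 2.1 The algorithm

Fix a mesh $h>0$. For $y\in h\mathbb Z^{p-1}$, the *column* with base point $y$ is the set of points $z$ with $\bar z$ in the *base* $y+[0,h)^{p-1}$. Each column has its own listing routine, which can be paused and resumed. The routine *clears* $u$ once its answers prove that every outcome in the zone of $u$ has been listed.

**Algorithm 1: Defining point algorithm with ranking**

```
Input : problem, mesh h, integer R ≥ 1
Output: Z_N
1  N ← ∅
2  while some u ∈ U(N) is not closed do
3      if the routine of the column of u has cleared u then close u
4      else
5          solve min { f_1(x) + ... + f_p(x) : x ∈ X, f(x) < u }
6          if feasible then add the optimal outcome to N
7          else
8              close u
9              make the next R calls of the routine of the column of u
10             add the listed outcomes to N
11 return the minimal elements of N
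```

We use two routines.

**Routine W (weighted sums).** Let $\varphi(y)=\min\{f_p(x):x\in X,\ \bar f(x)\leqq y\}$. With $p$ calls, compute
$$w_i=\varphi(y)-\varphi(y+e^i)\quad(i<p),\qquad w_p=1.$$
Stop unless all $w_i$ are finite and positive. With one further call, compute $t_0=\min_{x\in X}w\cdot f(x)$. Starting from $t=-\infty$, repeat
$$t\leftarrow\min\{w\cdot f(x):x\in X,\ \bar f(x)\in y+[0,h)^{p-1},\ w\cdot f(x)>t\}.$$
A vector $u$ in the column is cleared when
$$w\cdot u\le t\quad\text{and}\quad u_i-(w\cdot u-t_0)/w_i\ge y_i\quad(i<p).\tag{1}$$
Indeed, an outcome $z<u$ satisfies $w_i(u_i-z_i)\le w\cdot u-t_0$. It therefore lies in the column and has been listed.

**Routine E (ε-constraints).** This routine has an integer parameter $\kappa$ and works in rounds. In each round, draw $\varepsilon$ uniformly from the base, set $t=-\infty$, and repeat $\kappa$ times
$$t\leftarrow\min\{f_p(x):x\in X,\ \bar f(x)\leqq\varepsilon,\ f_p(x)>t\}.$$
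The round clears every $u\leqq(\varepsilon,t)$.

An infeasible call returns $t=\infty$. Both routines require that distinct outcomes have distinct values of the ranked function. For integer data, we ensure this by a small perturbation that separates the integer points of the bounding box. In models (A) and (B) it holds almost surely, because a tie would be a zero of one of finitely many nonzero polynomials in the data.

### 2.2 Bounds for every instance

For a column $k$, let $U_k(j)$ count the elements of $U(Z_N)$ in that column which are not cleared by the first $j$ calls of its routine.

**Theorem 1** *Algorithm 1 returns $Z_N$ after at most*
$$|Z_N|+(R+1)\sum_k\min_{j\ge0}\bigl(\lceil j/R\rceil+U_k(j)\bigr)\tag{2}$$
*solver calls. In particular, it never makes more than $|Z_N|+(R+1)|U(Z_N)|$ calls.*

*Proof* The zone of $u\in U(N)$ contains no listed outcome. So a closed zone contains no outcome at all, and its local upper bound stays in $U(N)$. At termination the search region contains no outcome. Hence $Z_N\subseteq N$ and $U(N)=U(Z_N)$.

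Each feasible call in Line 5 finds a new nondominated point. Each infeasible call closes an element of $U(Z_N)$ and triggers at most $R$ further calls. After $\lceil j/R\rceil$ infeasible calls in column $k$, its routine has made $j$ calls or has stopped. At most $U_k(j)$ more infeasible calls can then occur in that column. This gives (2), and $j=0$ gives the last claim. □

Thus the algorithm competes with the best ranking depth in every column, without knowing these depths.

We call a solver call *monotone* if the set that it proves free of outcomes is convex and closed downwards. The standard ε-constraint, Tchebychev and weighted sum scalarizations are monotone, as are their augmented versions. Ranking calls are not.

**Proposition 1** *If the sets proved empty by a collection of monotone calls cover the search region of $Z_N$, then there are at least $|U(Z_N)|$ calls.*

*Proof* Each $u\in U(Z_N)$ lies in the closure of one of these sets. No such closure contains a point that is strictly larger than an outcome. Suppose that one closure contains two local upper bounds $u\ne u'$. Choose $i$ with $u_i<u'_i$, and a defining point $z$ of $u_i$. Then $u+t(u'-u)>z$ for small $t>0$, which contradicts convexity. □

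## 3 Random outcome sets near the nondominated front

Put $d=D-1$ and $L=\ln n$. Positive constants $c,C$ may depend on the model and on parameters already fixed, but never on $n$.

### 3.1 Preparations

In model (B) we first extract some randomness from the capacity. Fix a small $\kappa_0>0$, and call item $j$ *forced* if $\|a_j-(-1,\dots,-1,0)\|_1<\kappa_0$.

W.h.p. every feasible solution that omits a forced item is dominated. If it packs an item of weight at least $\kappa_0$ with all profits at most $1-\kappa_0$, we exchange the two. Otherwise its weight is at most $(p+1)\kappa_0n+o(n)$, and the forced item can be added.

We pack all forced items, translate the objective space, and write $n$ for the number of remaining items. The proofs allow any translation of the column grid and any $h\asymp n^{-1/2}$. Solutions that omit a forced item are dealt with in Lemma 7.

The remaining items are uniform on the convex body $K$ obtained by cutting one corner off the cube. The remaining capacity $b$ is $\rho$ times their total weight, minus $1-\rho$ times the weight of the forced items. Hence $b=\alpha n+O_{\mathbb P}(\sqrt n)$, where $\alpha\to\rho/2$ as $\kappa_0\to0$. The forced weight is a sum of linearly many independent variables with bounded density. So, given the remaining items, $b$ has density $O(n^{-1/2})$.

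We identify the objective space with $\mathcal A=\mathbb R^D$ in (A), and with $\mathcal A=\{u\in\mathbb R^D:u_D=b\}$ in (B). For $u\in\mathcal A$, the inequality $z(x)\leqq u$ then says that $x$ is feasible and has outcome at most $u$.

Let $\Delta$ be the unit simplex in $\mathbb R^D$, and put
$$\zeta(\lambda)=\mathbb E\bigl[a_1\mathbf 1_{\{\lambda\cdot a_1<0\}}\bigr],\qquad\lambda\in\Delta.$$
This function is Lipschitz. In (A), put $\Lambda=\Delta$. In (B), choose $c_0$ and then $\kappa_0<c_0/2$ so that $\zeta_D(\lambda)=\alpha$ implies $3c_0\le\lambda_D\le1-3c_0$. Put $\Lambda=\{\lambda\in\Delta:c_0\le\lambda_D\le1-c_0\}$.

For $\lambda\in\Lambda$, the hyperplane $\lambda^\perp$ meets the interior of $K$. By compactness, all sections $K\cap\{\lambda\cdot a=t\}$ with $\lambda\in\Lambda$ and $|t|\le c$ contain a $d$-dimensional ball of radius $c$.

The maximal inequality for Vapnik–Chervonenkis classes (van der Vaart and Wellner 1996, Sect. 2.14) gives
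$$\sup_{\lambda\in\Delta}\Bigl|\sum_ja_j\mathbf 1_{\{\lambda\cdot a_j<0\}}-n\zeta(\lambda)\Bigr|=O_{\mathbb P}(\sqrt n).$$
We discard an event of arbitrarily small fixed probability and assume that this supremum and $|b-\alpha n|$ are at most $C\sqrt n$. This does not affect statements about convergence in probability.

A *direction* is an element of $\Lambda\cap n^{-1}\mathbb Z^D$. In (A) all directions are called *relevant*. In (B) the relevant ones are those with $|\zeta_D(\lambda)-\alpha|\le Cn^{-1/2}$, for a sufficiently large $C$.

There are $O(n^{p-1/2})$ relevant directions in (B). To see this, fix the ratios of $\lambda_1,\dots,\lambda_p$, let $P$ be the corresponding convex combination of $p$ uniform profits, and put $t=\lambda_D/(1-\lambda_D)$. On $\Lambda$, the function $\zeta_D$ is an increasing affine function of $\mathbb E\min(1,P/t)^2$. Its derivative in $t$ is therefore at most $-c$.

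Write $\mathbb E^*F=\mathbb EF$ in (A) and $\mathbb E^*F=\mathbb E\int F\,db$ in (B). In both models, nonnegative quantities $F_\lambda$ satisfy
$$\mathbb E\sum_{\lambda\text{ relevant}}F_\lambda\le Cn^{p-1}\max_\lambda\mathbb E^*F_\lambda.\tag{3}$$
If the sum is restricted to $\min_i\lambda_i\le\eta$, where $\eta\ge1/n$, the right side gains a factor $\eta$.

### 3.2 An entropy parametrization

For $\theta\geqq0$, put $g_j=\theta\cdot a_j$ and $q_j=1/(1+e^{g_j})$. Let $\pi$ be the product measure on $\{0,1\}^n$ with means $q_j$. Let $H=H(\theta)$ be its entropy, and put $m=m(\theta)=\sum_jq_ja_j$. Then
$$\pi(x)=e^{-H-e(x)},\qquad\text{where } e(x)=\theta\cdot(z(x)-m).$$
The strictly convex function $\Psi(\theta)=\sum_j\ln(1+e^{-g_j})$ satisfies $\nabla\Psi=-m$ and $H=\Psi+\theta\cdot m$.

Let $\mathcal P=\operatorname{conv}\{z(x):x\in\{0,1\}^n\}+\mathbb R^D_>$. For $u\in\mathcal P$, define
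$$s(u)=\min_{\theta\geqq0}\bigl(\Psi(\theta)+\theta\cdot u\bigr).$$
The minimizer $\theta(u)$ is continuous in $u$, and $\nabla s=\theta(u)$. The optimality conditions say that $m(\theta(u))\leqq u$, with equality wherever $\theta_i(u)>0$. Thus $s(u)=H(\theta(u))$. Since every $m(\theta)$ lies in the open set $\mathcal P$, we have $|\theta(u)|\to\infty$ as $u$ approaches $\partial\mathcal P$.

Write $\theta=\beta\lambda$ with $\lambda\in\Delta$, and likewise $\theta(u)=\beta(u)\lambda(u)$. By the uniform law of large numbers for halfspaces, w.h.p. $m(\beta\lambda)=n\zeta(\lambda)+o(n)$, uniformly for $\beta\ge\sqrt n$. In (B), the optimality conditions then give $2c_0\le\lambda_D(u)\le1-2c_0$ whenever $u\in\mathcal A\cap\mathcal P$ and $\beta(u)\ge\sqrt n$.

Put $\beta_-=n/(C_0L)$ and $\beta_+=C_0n/L$. A *net point* is a vector $\theta=\beta\lambda$ such that $\lambda$ is a direction, $\ln\beta\in L^{-1}\mathbb Z$, and $\beta_-/2\le\beta\le2\beta_+$. There are $O(n^dL)$ net points.

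For each direction fix an index $i_0$ with $\lambda_{i_0}\ge1/D$. A prime deletes component $i_0$ from a vector, and $\tilde y=(\theta\cdot y,y')$. In particular, $\tilde a_j=(g_j,a_j')$.

**Lemma 1** *There are constants $C_0,C,R_0,c$ such that each net point has the following properties with probability at least $1-n^{-D-2}$.*

*(P1) For every $t\ge1$, at most $CLt$ of the $g_j$ lie in $[-t,t]$. No interval of length $1/L$ contains more than $L/\sqrt{\ln L}$ of them.*

*(P2) If $\beta\le2\beta_-$, then $H\ge3DL$. If $\beta\ge\beta_+/2$, then $H\le L/(2p)$.*

*(P3) If $H>L/(2p)$, then $J=\{j:|g_j|\le R_0\}$ has at least $cL$ elements, and*
$$\sum_{j\in J}(1-\cos\tau\cdot\tilde a_j)\ge cL\min(1,|\tau|^2)\qquad\text{for }|\tau|\le L.$$

*Proof* The density of $g_j$ is at most $C/\beta$ everywhere and at least $c/\beta$ on $[-1,1]$. Variable $j$ has entropy at most $Ce^{-|g_j|/2}$. Hence $\mathbb Ee^{-H}\le e^{-cn/\beta}$, and $\mathbb Ee^{tH}\le e^{C_tn/\beta}$ for every $t>0$. Markov's inequality gives (P2) if we choose first $t$ and then $C_0$ large. Property (P1) follows from Chernoff's bound and a union bound over polynomially many intervals.

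By (P1), the variables outside $J$ have total entropy at most $L/(4p)$ when $R_0$ is large. This gives the bound on $|J|$.

Given $J$, the $\tilde a_j$ with $j\in J$ are independent, with bounded support and bounded density. For $|\tau|$ below a small constant $\tau_0$, the sum in (P3) is comparable to a quadratic form in $\tau$. It therefore suffices to treat $\tau_0\le|\tau|\le L$. For such $\tau$, we have $\mathbb P(1-\cos\tau\cdot\tilde a_j\le\gamma)\le C\sqrt\gamma$. The probability that half of the terms are at most $\gamma$ is thus at most $(C\gamma^{1/4})^{|J|}$. For small $\gamma$ this is below $n^{-D-3}$. The sum is $C|J|$-Lipschitz in $\tau$, so a union bound over $O(L^D)$ values of $\tau$ completes the proof. □

Call a net point *admissible* if (P1) holds, $H>L/(2p)$, and $\mathbb P(\text{(P3)}\mid g)\ge1-1/n$. This depends only on $g=(g_j)$. By Markov's inequality, w.h.p. all net points satisfy (P1)–(P3), and all those with $H>L/(2p)$ are admissible. We call this the *good event* and record its consequences.

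**Solutions with small $e(x)$.** Property (P1) gives
$$\sum_j(1+|g_j|)^4e^{-|g_j|/4}\le CL.\tag{4}$$
In particular, $H\le CL$ and $e(x)\ge-CL$. Changing variable $j$ in the minimizer of $e$ costs $|g_j|$. So all $x$ with $e(x)\le CL$ agree outside $J^*=\{j:|g_j|\le L^2\}$, and they satisfy $|z(x)-m|\le CL$. Note that $|J^*|\le CL^3$.

**Representatives.** Let $u\in\mathcal A\cap\mathcal P$ with $\beta(u)\in[\beta_-,\beta_+]$. Round $\ln\beta(u)$ by at most $1/L$, and round each $\lambda_i(u)$ by at most $1/n$, keeping zeros and the sum. The resulting net point $\theta$ is the *representative* of $u$. Each $g_j$ changes by $O((1+|g_j|)/L)$, so (4) yields
$$|s(u)-H(\theta)|\le C,\qquad|\tilde y|\le C\quad\text{for }y=m(\theta(u))-m(\theta).\tag{5}$$
The direction of a representative is relevant. Since $H$ decreases along rays and $s$ is nondecreasing, (P2) also gives, for all $u\in\mathcal A\cap\mathcal P$,
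$$\begin{aligned}\beta(u)\le\beta_-&\ \Rightarrow\ s(u)\ge2DL,\\ \beta(u)\ge\beta_-&\ \Rightarrow\ s(u)\le CL,\\ \beta(u)\ge\beta_+&\ \Rightarrow\ s(u)\le L/(2p)+C.\end{aligned}\tag{6}$$
For the first implication, lower the objective components of $u$ until $\beta(u)=\beta_-$.

**Local linearity.** At an admissible net point, every $y$ with $|\tilde y|\le C$ satisfies
$$m+y\in\mathcal P,\qquad s(m+y)=H+\theta\cdot y+O(1/L).\tag{7}$$
Indeed, replace the functional $\theta$ by $z\mapsto\theta\cdot z+\tau\cdot\tilde z$ in the definition of $s$. The change in value is convex in $\tau$ and vanishes at $\tau=0$. By (P3), it is at least $cL|\tau|^2-C|\tau|$ for $|\tau|\le1$.

**Spacing along rays.** We have $dH/d\ln\beta=-\sum_jq_j(1-q_j)g_j^2$. By (P3), $H$ drops by at least $c$ from an admissible net point to the next net point on its ray.

### 3.3 Joint distribution of several solutions

For the rest of Sect. 3, fix an admissible net point and condition on $g$. The $a_j'$ are then independent. For $j\in J^*$, each is uniform on a convex body with bounded diameter and inradius at least $c$. Its one-dimensional marginals have bounded unimodal densities. Its characteristic function therefore satisfies
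$$|\chi_j(t)|\le(1+c|t|^2)^{-1/2}.$$

The case $\tau=(t_0,0)$ of (P3) depends only on $g$, so it holds. By Esseen's concentration inequality, $\pi(e(x)\in I)\le CL^{-1/2}$ for every unit interval $I$.

Put $Y(x)=(z(x)-m)'$ and $\delta=1/(2D^2)$. Regard a tuple $\mathbf x=(x^1,\dots,x^k)$ as a matrix with $k$ rows. Position $j$ has the *pattern* $\sigma_j=(x^1_j,\dots,x^k_j)$. For $t=(t_1,\dots,t_k)$ with $t_i\in\mathbb R^d$, write $\sigma\cdot t=\sum_i\sigma_it_i$ and $t_+=\sum_it_i$. Then
$$\psi_{\mathbf x}(t):=\Bigl|\mathbb E\exp\Bigl(\mathrm i\sum_it_i\cdot Y(x^i)\Bigr)\Bigr|=\prod_j|\chi_j(\sigma_j\cdot t-q_jt_+)|.$$

Call $\mathbf x$ *generic* if every pattern in $\{0,1\}^k$ occurs at least $c_kL$ times in $J$. For small $c_k$, the nongeneric tuples have total weight at most $n^{-c}$ under $\pi(\mathbf x)=\prod_i\pi(x^i)$.

**Lemma 2** *Fix $k$.*

*(a) If $\mathbf x$ is generic, then $\int\psi_{\mathbf x}\le CL^{-kd/2}$ and $\int_{|t|>1}\psi_{\mathbf x}\le n^{-c}$.*

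*(b) Let $\mathcal S$ be a set of solutions that agree outside $J^*$ and satisfy $\pi(x)\le\pi_0$. Let $T\subset\mathbb R^d$ be a centered box with all sides at least $cn^\delta$. Summing over nongeneric tuples of distinct elements of $\mathcal S$, we have*
$$\sum_{\mathbf x}\pi(\mathbf x)\int_{T^k}\psi_{\mathbf x}\le n^{-c}(1+\pi_0|T|)^{k-1}.$$

*Both statements remain true after deleting at most half of the variables in $J$.*

*Proof* (a) Form $cL$ disjoint groups of positions in $J$, each with the patterns $0,e^1,\dots,e^{k-1}$. The $q_j$ are bounded away from zero on $J$. Hence some argument $\sigma_j\cdot t-q_jt_+$ in each group has norm at least $c|t|$. This gives $\psi_{\mathbf x}(t)\le(1+c|t|^2)^{-cL}$, and both bounds follow.

(b) Call a pattern *frequent* if it occurs more than $d$ times in $J^*$. Let $\mathcal V$ be the span of the all-ones vector $\mathbf 1$ and the frequent patterns. Choose a basis $\sigma^1=\mathbf 1,\sigma^2,\dots,\sigma^r$ from these vectors. Select $r$ rows onto which $\mathcal V$ projects bijectively.

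The tuple is determined by $\mathcal V$, the selected rows, and the boundedly many positions and patterns outside $\mathcal V$. Each choice of selected rows therefore has $L^{O(1)}$ completions. A completion multiplies the weight by at most $\pi_0^{k-r}$.

Some pattern occurs $cL$ times in $J$. By (P1), its positions contain any fixed number of disjoint pairs with $|q_j-q_{j'}|\ge c/L$. Each pair contributes a factor of at most $CL/(1+|t_+|)$ to $\psi_{\mathbf x}$. Every position in $J^*$ also satisfies
$$|\chi_j(\sigma_j\cdot t-q_jt_+)|\le C(1+|t_+|)/(1+|\sigma_j\cdot t|).$$
Using $d+1$ positions for each basis pattern, and sufficiently many pairs, we obtain
$$\psi_{\mathbf x}(t)\le L^{O(1)}\prod_{a=1}^r(1+|\sigma^a\cdot t|)^{-d-1}.$$
A linear change of variables gives $\int_{T^k}\psi_{\mathbf x}\le L^{O(1)}|T|^{k-r}$. It remains to gain a factor $n^{-c}$.

If some position has a pattern $\sigma\notin\mathcal V$, we may include one more factor $(1+|\sigma\cdot t|)^{-1}$. This improves the integral by $n^{-\delta/2}$.

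Otherwise, we claim that the selected rows are nongeneric, so that their total weight is at most $n^{-c}$. Suppose they were generic. Every other row would then be given by a linear map that sends $\{0,1\}^r$ into $\{0,1\}$ and $\mathbf 1$ to $1$. Such a map is a coordinate projection. The rows are distinct, so $r=k$, and $\mathbf x$ would be generic. □

### 3.4 Outcomes in small windows

A *window* is given by an interval $I$ of length between $c$ and $C$ with upper end $E\le C$, and a box $Q\subset\mathbb R^d$ with sides at most $Cn^{-\delta}$. Put
$$W=\#\{x:e(x)\in I,\ Y(x)\in Q\},\qquad\mu=e^{H+E}|Q|L^{-D/2}.$$

We use smoothed counts
$$F=\sum_x\pi(x)\,G_0(e(x))\,G(Y(x)).$$
Here $G_0$ is smooth with compact support. The function $G$ arises from a fixed Schwartz function with compactly supported Fourier transform, by a bounded translation and an integral-preserving contraction of the axes. Insert the Fourier integral of $G$, and split $F=F_{\rm low}+F_{\rm high}$ at frequency $|t|=1$.

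Suppose (P3) holds. The covariance matrix $\Sigma=\sum_jq_j(1-q_j)\tilde a_j\tilde a_j^T$ of $(e,Y)$ under $\pi$ then has eigenvalues of order $L$. The third moments of the summands add up to $O(L)$ by (4). The characteristic function $\hat\pi$ of $(e,Y)$ satisfies $|\hat\pi(\tau)|\le e^{-cL\min(1,|\tau|^2)}$ for $|\tau|\le L$. Larger frequencies are negligible because $\hat G_0$ decays rapidly. Substituting $\tau/\sqrt L$ for $\tau$ and using dominated convergence, we get
$$\begin{aligned}F_{\rm low}&=(2\pi)^{-D}\int_{\mathbb R}\int_{|t|\le1}\hat G_0(t_0)\hat G(t)\hat\pi(t_0,t)\,dt\,dt_0\\&=\Bigl(\int G_0\int G+o(1)\Bigr)(2\pi)^{-D/2}(\det\Sigma)^{-1/2}.\end{aligned}\tag{8}$$

**Lemma 3** *Let $r\ge1$ be a fixed integer.*

*(a) Every window satisfies $\mathbb EW^r\le C_r(\mu+\mu^r)$.*

*(b) If $I$ and $Q$ lie within distance $C$ of the origin, then $\mathbb P(W=0\text{ and (P3)})\le C_r\mu^{-r}$.*

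*Proof* Let $T$ be a centered box whose sides are a large constant times the reciprocal sides of $Q$.

(a) Majorize $\mathbf 1_Q$ by a nonnegative function whose Fourier transform is supported in $T$ and bounded by $C|Q|$. On $\mathcal S=\{x:e(x)\in I\}$ we have $\pi(x)\asymp e^{-H-E}$, and $\pi(\mathcal S)\le CL^{-1/2}$. By Lemma 2, the $k$th factorial moment of $W$ is at most
$$C(\mu L^{D/2})^k\Bigl[L^{-kD/2}+n^{-c}\bigl(1+C\mu^{-1}L^{-D/2}\bigr)^{k-1}\Bigr]\le C(\mu+\mu^k).$$
Summing over $k\le r$ gives (a).

(b) We may assume that $\mu$ is large. Choose $G_0\ge0$ supported in $I$, and $G$ nonpositive outside $Q$, both with integral one. Such a $G$ is obtained by rescaling $(1-|y|^2)\phi(y)^2$, where $\phi$ is a sufficiently concentrated real Schwartz function with compactly supported Fourier transform. If $W=0$, then $F\le0$. By (8), the event in (b) therefore implies $|F_{\rm high}|\ge cL^{-D/2}$.

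Reserve a set $J_0\subset J$ of $l=\lfloor c\ln\mu\rfloor$ variables, and call the others the base variables. Since $\ln\mu\le CL$, a small $c$ ensures $l\le|J|/2$. Only base assignments whose part of $e(x)$ is $O(l)$ in absolute value contribute to $F$. Let $\mathcal S$ be the set of these assignments. Its total weight is $O(lL^{-1/2})$, and each element has weight at most $\pi_0=e^{-H+Cl}$. For small $c$, we have $\pi_0|T|\le L^{-D/2}$.

Restrict the base assignments to $\mathcal S$, and then insert the Fourier integral of $G_0$. The reserved variables contribute an independent factor of modulus
$$\prod_{j\in J_0}\bigl|1-q_j+q_je^{\mathrm i(t_0g_j+t\cdot a_j')}\bigr|.$$
For $|t|\ge1$, each phase has a bounded density modulo $2\pi$. So each term has $k$th moment at most $C/\sqrt k$. For even $k$, Hölder's inequality now gives
$$\mathbb EF_{\rm high}^k\le C_k\bigl(C/\sqrt k\bigr)^l\sum_{\mathbf x\in\mathcal S^k}\pi(\mathbf x)\int_{T^k}\psi_{\mathbf x},$$
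where $\pi$ and $\psi$ refer to the base variables.

Consider tuples with $k'$ distinct entries. Repeated entries merely add their frequencies. By Lemma 2, applied with $kT$, these tuples contribute at most
$$C_k(\pi_0|T|)^{k-k'}\bigl((lL^{-D/2})^{k'}+n^{-c}\bigr)\le C_k(lL^{-D/2})^k$$
to the sum. Markov's inequality bounds the probability in (b) by $C_kl^k(C/\sqrt k)^l$. Neither $l$ nor this $C$ depends on $k$, so a large $k$ proves the claim. □

A *tile* is a box in $\mathbb R^D$ with sides $s_i=1/\max(\theta_i,n^\delta)$. Put
$$\mu(\theta)=e^HL^{-D/2}\prod_{i\ne i_0}s_i.$$
For a fixed $y$ with $\theta\cdot y\le C$, let $W_y$ count the $x$ such that $z_i(x)\le m_i+y_i$ whenever $\theta_i>0$.

Cover this region by tiles. Moving down one tile in a coordinate with $\theta_i\ge n^\delta$ lowers $E$ by one. In any other coordinate only $O(Ln^\delta)$ positions are needed, because $|z(x)-m|\le CL$. Lemma 3(a) and Minkowski's inequality give
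$$\mathbb EW_y^r\le C_r(\mu_y+\mu_y^r),\qquad\mu_y=\mu(\theta)e^{\theta\cdot y},\tag{9}$$
if all $\theta_i\ge n^\delta$. Otherwise (9) holds with an extra factor $(Ln^\delta)^{dr}$.

Put $H_0=d\ln(n/L)+(D/2)\ln L$. An admissible net point is *central* if $\min_i\lambda_i\ge c$ and $|H-H_0|\le C$, for constants fixed in advance. Define the *level* of $u\in\mathbb R^D$ by
$$\ell(u)=v\,e^{\theta\cdot(u-m)},\qquad v=\frac{e^H(2\pi)^{-D/2}(\det\mathbb E\Sigma)^{-1/2}}{\prod_{i\ne i_0}\theta_i}.$$
At a central net point, $v\asymp\mu(\theta)\asymp1$.

**Lemma 4** *Take a sequence of central net points and deterministic offsets $y^1,y^2$ with $|\tilde y^a|\le C$, $|y^1-y^2|\,n/L\to\infty$ and $\ell(m+y^a)\to\ell_a$. Then the point processes*
$$\bigl\{\bigl(\theta_i(z_i(x)-m_i-y_i^a)\bigr)_{i\le D}:x\in\{0,1\}^n\bigr\},\qquad a=1,2,$$
*converge to independent Poisson processes with intensities $\ell_a\exp(\xi_1+\dots+\xi_D)\,d\xi$.*

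*Proof* We test the factorial moment measures against products of $k$ functions of the form
$$e^{-e(x)}\,G_0(e(x))\,G_*\bigl((\theta_i(Y_i(x)-y_i^a))_{i\ne i_0}\bigr).$$
Here $G_0$ is as above, and $G_*$ is a Schwartz function with compactly supported Fourier transform. Both functions, and the index $a$, may vary between the factors. Since $e^{-e(x)}=e^H\pi(x)$, each factor is a summand of a smoothed count $F$, multiplied by $e^H/\prod_{i\ne i_0}\theta_i\asymp L^{D/2}$.

Sum over distinct tuples and take expectations in Fourier form. Here $\pi_0|T|=O(1)$. By Lemma 2, each of the following steps changes the result by at most $n^{-c}L^{O(1)}$:

1. Discard the nongeneric tuples.
2. Restrict all frequencies to $|t_i|\le1$.
3. Restore all tuples, including those with repetitions.

What remains is the expectation of a product of the normalized terms $F_{\rm low}$.

By (4), the entries of $\Sigma$ have variance $O(L)$, so $\det\Sigma/\det\mathbb E\Sigma\to1$ in probability. Under (P3) this ratio is bounded below. The failure of (P3) contributes at most $L^{O(1)}/n$. By (8), the expectation is therefore $\prod(v\int G_0\int G_*)+o(1)$, which is the Poisson value.

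Lemma 3(a) bounds the moment measures uniformly on unit boxes with bounded $e$. Functions such as $G_*$ are dense in the Schwartz space. So all factorial moment measures converge vaguely. Bounded neighborhoods of the two origins eventually correspond to disjoint sets of solutions, and the method of moments completes the proof. □

## 4 Outcomes and local upper bounds in columns

A *corner* is a nondominated point or an element of $U(Z_N)$, regarded as a point $u\in\mathcal A$. Every corner has two properties.

- **(C1)** No $x$ satisfies $z(x)<u$.
- **(C2)** Some $x$ satisfies $z(x)\leqq u$. Each objective component $u_i$ equals $M$ or equals $z_i(x)$ for such an $x$.

Put $\nu=(n^2/L)^{p-1}$.

### 4.1 Few corners are exceptional

A corner $u$ is *$(\eta,A)$-regular* if $u\in\mathcal P$, $\beta(u)\in[\beta_-,\beta_+]$, $\min_i\lambda_i(u)\ge\eta$ and $|s(u)-H_0|\le A$.

**Lemma 5** *After discarding an event of probability $o(1)$, the following hold.*

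*(a) Every $u\in\mathcal A\cap\mathcal P$ with property (C1) has $\beta(u)>\beta_-$.*

*(b) The expected number of corners that are not $(\eta,A)$-regular is at most $(C\eta+C_\eta e^{-A/2}+o(1))\nu$. Here $C$ is independent of $\eta$ and $A$, and $C_\eta$ is independent of $A$.*

*Proof* We count on the good event. For each admissible net point, partition $\mathbb R^D$ into a grid of tiles anchored at $m$. A tile is *near* if it contains a point $m+y$ with $|\tilde y|\le C$, where $C$ is the constant in (5). There are $O((n/L)^d)$ near tiles.

A tile is *exposed* if its translate by $-(s_1,\dots,s_D)$ contains no $z(x)$. For a near tile, this translate contains a window with $\mu\asymp\mu(\theta)$. By Lemma 3(b), the probability that a given near tile is exposed and (P3) holds is at most $C_r\mu(\theta)^{-r}$. If $u$ satisfies (C1) and has representative $\theta$, then the tile containing $m(\theta(u))$ is near and exposed.

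(a) If $\beta\le2\beta_-$, then $\mu(\theta)\ge n$ by (P2). A union bound shows that w.h.p. no such net point has an exposed near tile. So no point with (C1) has $\beta(u)=\beta_-$. If $\beta(u)<\beta_-$, lower the objective components of $u$ until $\beta(u)=\beta_-$. This preserves (C1) and gives a contradiction.

(b) First consider corners with $u\notin\mathcal P$ or $\beta(u)>\beta_+$. Raising their objective components moves them into $\mathcal P$ and eventually gives $\beta<\sqrt n$. Stop when $\beta=\beta_+$, and assign $u$ to the representative $\theta$ of the point reached. Then $H(\theta)\le L/(2p)$. Also assign to its representative every corner whose own representative has $H\le L/(2p)$.

In all these cases $\theta\cdot(u-m)\le C$, by (5) and because rounding keeps zeros. At most $e^{H+C}$ solutions have $e(x)\le C$. By (C2), each net point thus receives $O(\sqrt n)$ corners. In model (B) it receives none unless $|b-m_D|\le C$. By (3), the expected total is $O(n^{p-1}L\sqrt n)=o(\nu)$.

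Every remaining corner has an admissible representative. Assign it to the tile containing $m(\theta(u))$, and let $m+y$ be the upper vertex of that tile. By (C2), the tile receives at most $(2W_y)^p$ corners, and none unless it is exposed. If all $\theta_i\ge n^\delta$, then (9) and the Cauchy–Schwarz inequality bound the expectation of this quantity, given $g$, by
$$C\min\bigl(\mu(\theta),1/\mu(\theta)\bigr)^{1/2}.\tag{10}$$
Otherwise there is an extra factor $(Ln^\delta)^{dp}$.

In (B), the tile must also meet $\mathcal A$. This confines $b$ to an interval of length $O(L/n)$. In both models, the $\mathbb E^*$-contribution of a net point is therefore $O((n/L)^{p-1})$ times (10).

Along a ray, $\ln\mu(\theta)$ drops by at least $c$ between admissible net points. So the terms (10) sum to $O(1)$, and those with $|\ln\mu(\theta)|\ge t$ sum to $O(e^{-t/2})$. We now apply (3) to three cases.

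- If some $\theta_i<n^\delta$, then $\min_i\lambda_i\le CLn^{\delta-1}$. The total is at most $n^{\delta(dp+1)-1}L^{O(1)}\nu=o(\nu)$.
- The other net points with $\min_i\lambda_i<2\eta$ contribute $O(\eta\nu)$.
- At any remaining net point, an assigned corner that is not regular forces $|\ln\mu(\theta)|\ge A-C_\eta$. These net points contribute at most $C_\eta e^{-A/2}\nu$. □

### 4.2 Counts by level

Recall that $h\asymp n^{-1/2}$. For a central net point put
$$\Theta=h^{p-1}\theta_1\cdots\theta_{p-1}\asymp(\sqrt n/L)^{p-1}.$$
A point $u\in\mathcal A$ lies *over* $y$ if $\bar u=y$. For a fixed integer $\kappa$, let $W(y)$ count the outcomes that are $\leqq$ the point of level $\kappa/2$ over $y$. Let $\Pi$ be a Poisson variable with mean $\kappa/2$.

**Lemma 6** *Fix $A$ and $\kappa$, and condition on $g$ at a central net point. Let $B_0\subset\mathbb R^{p-1}$ be a cube of side $2h$ at a deterministic bounded offset from $\bar m$. In (B), let $b-m_D$ be deterministic and bounded. For boxes $B\subseteq B_0$ and $t\le A$, the objects over $B$ with level at most $t$ have the following counts.*

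| Objects | Main term |
|---|---|
| Outcomes | $\Theta h^{1-p}\operatorname{vol}(B)\,t$ |
| Nondominated points | $\Theta h^{1-p}\operatorname{vol}(B)\,(1-e^{-t})$ |
| Local upper bounds | $\Theta h^{1-p}\operatorname{vol}(B)\,((p-1)!-\Gamma(p,t))$ |

*The supremum of the error over $B$ and $t$ has expectation $o(\Theta)$. Likewise,*
$$\int_BW(y)^p\,\mathbf 1_{\{W(y)\ge\kappa\}}\,dy=\operatorname{vol}(B)\,\mathbb E[\Pi^p;\Pi\ge\kappa],$$
*up to an error whose supremum over $B$ has expectation $o(h^{p-1})$. The bounds are uniform in $g$, the net point and the offsets.*

*Proof* It suffices to argue along subsequences on which $v$ converges. Fix one kind of object and a small $\gamma>0$. For $u\in\mathcal A$, let $X(u)$ count these objects in $\prod_{i\le p}[u_i,u_i+\gamma/\theta_i)$.

The variable $X(u)$ is a function of the outcomes below the upper vertex of this box. It is locally constant at configurations without ties or boundary points, and it is at most the $p$th power of the number of these outcomes. By (9), this number has bounded moments. By Lemma 3(a), the rescaled points in this orthant lie in a large compact set with probability close to one. Lemma 4 therefore gives convergence of the first two moments. It also gives $\operatorname{Cov}(X(u),X(u'))\to0$ when $|\bar u-\bar u'|\gg L/n$.

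In (B), the feasible points of the limit process are those with $\xi_D\le0$. In both models, the limiting outcomes thus form a Poisson process on $\mathbb R^p$ with intensity
$$t(\xi)=\ell(u)\,e^{\xi_1+\dots+\xi_p}.$$
The orthant below $\xi$ also has mass $t(\xi)$, and so does each of its $p$ facets, per unit thickness. A local upper bound needs an empty orthant and one point on each facet. By the Mecke formula, the three kinds of objects have densities $t$, $te^{-t}$ and $t^pe^{-t}$.

Integrate $X(u)$ over $\bar u\in B$ and over a compact range of $\ln\ell(u)$. Since $h\gg L/n$, the normalized integral has variance $o(1)$. Each object enters with weight $\gamma^p/(\theta_1\cdots\theta_{p-1})$, displaced by $o(h)$ in $\bar u$ and by at most $p\gamma$ in $\ln\ell$. Letting $\gamma\to0$ after $n\to\infty$ shows that the normalized counts converge in mean to the integrals of the three densities against $dt/t$.

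By (9), $\mathbb EX(u)\le C\ell(u)$ for small levels. So the levels below $t$ contribute $O(t\Theta)$ in expectation. This proves the formulas for fixed $t$ and for a fixed position of $B$ relative to $B_0$. Monotonicity and a finite grid of boxes and levels give the supremum.

The same mean and covariance argument applies directly to $W(y)^p\mathbf 1_{\{W(y)\ge\kappa\}}$. □

### 4.3 From net points to columns

**Lemma 7** *For every $\epsilon>0$ there is an $A$ such that the following holds with probability at least $1-\epsilon-o(1)$. There is a family $\mathcal F$ of columns, each with a central net point whose $\bar m$ is within bounded distance of the base. The sum $S=\sum_{k\in\mathcal F}\Theta_k$ is at least $c\nu$, and:*

*(a) All but $\epsilon S$ corners lie in columns of $\mathcal F$ and have level at most $A$.*

*(b) For any fixed range of levels and any fixed $\kappa$, the errors in Lemma 6 for these columns sum to $o(S)$. Here the error of the integral is multiplied by $\Theta_kh^{1-p}$.*

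*(c) If $y$ is within distance one of the base point of a column in $\mathcal F$, then the point $u\in\mathcal A$ with objective values $(y,\varphi(y))$ satisfies $|\theta\cdot(u-m)|\le CL$.*

*Proof* For $\lambda>0$ in $\Delta$, the hyperplane $\lambda^\perp$ meets the interior of $K$. Hence
$$\lambda^*\cdot\zeta(\lambda)>\lambda^*\cdot\zeta(\lambda^*)\qquad\text{for all }\lambda^*\in\Delta\setminus\{\lambda\}.\tag{11}$$
In particular, the points $\zeta(\lambda)$ with $\lambda>0$ are distinct and pairwise incomparable. So $\lambda\mapsto(\zeta_i(\lambda))_{i\ne p}$ is injective on them. By invariance of domain, it is a homeomorphism onto an open subset of $\mathbb R^d$.

Let $\lambda^y$ be the preimage of $y/n$ in (A), and of $(y,b)/n$ in (B), when it exists. Let $\mathcal F$ consist of the columns whose base point satisfies $\min_i\lambda_i^y\ge\eta/2$.

*Vertical lines.* Let $y$ be within distance one of such a base point, and consider the line in $\mathcal A$ over $y$. By (11) and compactness, $n(\zeta(\lambda^y)+e^p)\in\mathcal P$. So all sufficiently high points of the line lie in $\mathcal P$.

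Every $u\in\mathcal P$ on the line has $\lambda^y\cdot u\ge n\lambda^y\cdot\zeta(\lambda^y)-o(n)$, and hence $u\geqq n\zeta(\lambda^y)-o(n)$. If $\beta(u)\ge\sqrt n$, the optimality conditions also give $\lambda(u)\cdot u=n\lambda(u)\cdot\zeta(\lambda(u))+o(n)$. By (11),
$$\beta(u)\ge\sqrt n\quad\Rightarrow\quad\lambda(u)=\lambda^y+o(1).\tag{12}$$
Such points equal $m(\theta(u))$ and are therefore $O(n)$. It follows that high points of the line have $\beta(u)<\sqrt n$.

By (6) and continuity, the line contains a point with $s(u)=H_0$ and $\beta(u)\in[\beta_-,\beta_+]$. Give each column of $\mathcal F$ the representative of this point over its base point. It is central by (5) and (12). The columns with $\min_i\lambda_i^y$ above one fixed small constant already number at least $c(n/h)^{p-1}$. Hence $S\ge c\nu$, with $c$ independent of $\eta$.

(a) By Lemma 5 and Markov's inequality, we can choose $\eta$ and then $A'$ so that, with the required probability, at most $\epsilon S$ corners are not $(\eta,A')$-regular. A regular corner equals $n\zeta(\lambda(u))+o(n)$, so its column is in $\mathcal F$. By (7) and the monotonicity of $s$, its level is at most a constant $A$.

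(b) Each base lies in a cube of side $2h$ from the grid $\bar m+h\mathbb Z^{p-1}$. Only $O(h^{1-p})$ such cubes are needed per net point, and each ray has $O(1)$ central net points. In (B), we also have $|b-m_D|\le C$. By Lemma 6 and (3), the total error has expectation $o(\nu)$.

Solutions that omit a forced item do not change these counts. Omitting one increases $e(x)$ by at least $cn/L$, while $e(x)\ge-CL$ beforehand. Their levels therefore tend to infinity.

(c) Let $u^0$ be the point over $y$ with $\theta\cdot(u^0-m)=0$. By (7) and (6), all points of $\mathcal P$ on the line below $u^0$ have $\beta>\beta_-$. The points of the line below height $\varphi(y)$ satisfy (C1), so Lemma 5(a) gives the same for them. In particular, $\varphi(y)$ is finite.

On both segments, (12) gives $\partial s/\partial u_p\ge cn/L$, while $0\le s\le CL$. Both segments start at the same point of $\partial\mathcal P$ and have length $O(L^2/n)$. Hence $|\varphi(y)-u_p^0|=O(L^2/n)$, which proves (c). □

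Enlarging $A$ if necessary, Lemmas 6 and 7 give
$$|Z_N|=(1+O(\epsilon))\,S,\qquad|U(Z_N)|=((p-1)!+O(\epsilon))\,S.\tag{13}$$

## 5 The number of solver calls

**Theorem 2** (Weighted sum ranking) *Fix $p\ge2$, $R\ge1$, $V>0$ and $\epsilon>0$. In models (A) and (B), Algorithm 1 with routine W and $h=n^{-1/2}$ makes w.h.p. at most*
$$\Bigl(1+(R+1)\bigl(V/R+\Gamma(p,V)\bigr)+\epsilon\Bigr)|Z_N|$$
*solver calls. For $R=p$ and suitable $V$, the factor is $(1+o(1))\,p\ln p$ as $p\to\infty$.*

*Proof* Consider a column of $\mathcal F$. By Lemma 7(c),
$$w_i=\theta_i/\theta_p+O(L^2/n).$$
Thus $w>0$. On the column, $\theta_p\,w\cdot u$ equals $\ln\ell(u)$ plus a constant, up to an error $O(Lh)=o(1)$. So the routine lists outcomes by level, up to a factor $1+o(1)$.

By Lemma 6, after $j=(V+o(1))\Theta$ calls, plus the error of the column, every $u$ of level at most $V$ satisfies the first condition in (1). The $p+1$ initial calls are $o(\Theta)$.

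For the second condition, let $\theta^w$ be $\theta$ with its objective components replaced by $\theta_pw$. Then $|\theta^w-\theta|=O(L)$. We bound $\theta^w\cdot(m-z(x))$ term by term. The $O(L^3)$ items in $J^*$ contribute $O(L^2)$ each. Every other item contributes at most $2|g_j|e^{-|g_j|}$, because $\theta^w\cdot a_j$ has the same sign as $g_j$. Hence $\theta^w\cdot(m-z(x))\le CL^5$.

Let $x$ be an efficient solution attaining $t_0$, and let $u$ be a corner in the column with level at most $V$. Since $x$ is feasible,
$$\theta_p(w\cdot u-t_0)\le\theta^w\cdot(u-z(x))\le CL^5.$$
So the second condition in (1) holds unless $\bar u$ is within $O(L^6/n)=o(h)$ of the boundary of the base. By Lemmas 6 and 7(b), only $o(S)$ corners in total are affected.

Use these values of $j$ in (2), and $j=0$ outside $\mathcal F$. The terms $\lceil j/R\rceil$ sum to $(V/R+o(1))S$. By Lemmas 6 and 7, the terms $U_k(j)$ sum to at most $(\Gamma(p,V)+\epsilon+o(1))S$. As $\epsilon$ is arbitrary, (13) gives the bound.

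For large $p$, take $V=p\ln p+2p\ln\ln p$. Then $\Gamma(p,V)\le2V^{p-1}e^{-V}=o(1/p)$, which gives the last claim. □

The parameter $V$ occurs only in the analysis. The table in Sect. 1.1 uses $R=p$ and $V=11,15,24,34$.

The next theorem shows that a polynomial factor does not require constraints on weighted sums.

**Theorem 3** (ε-constraint ranking) *There is an absolute constant $C^*$ with the following property. Fix $p\ge2$, and let $R=1$, $h=n^{-1/2}$ and $\kappa=\lceil4e^{p-1}p\ln p\rceil$. In models (A) and (B), Algorithm 1 with routine E makes w.h.p. at most $C^*p^{5/2}(\ln p)^2\,|Z_N|$ solver calls.*

*Proof* For bounded $p$ this follows from Theorem 1 and (13). Let $p$ be large and put $V=2p\ln p$, so that $\Gamma(p,V)\le1$.

Let $u$ be a local upper bound of level at most $V$ in a column of $\mathcal F$. Define the simplex
$$Q_u=\Bigl\{y\geqq\bar u:\sum_{i<p}\theta_i(y_i-u_i)\le p-1\Bigr\}.$$
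For all but $o(S)$ of these $u$, the simplex lies in the base. It then occupies a fraction $\sigma_p/\Theta$ of the base, where
$$\sigma_p=\frac{(p-1)^{p-1}}{(p-1)!}\ge\frac{e^{p-1}}{3\sqrt p}.$$
For $y\in Q_u$, the point $(y,u_p)$ has level at most $Ve^{p-1}\le\kappa/2$. If $W(y)<\kappa$, a round with $\varepsilon=y$ therefore clears $u$.

Call $u$ *obstructed* if $W(y)\ge\kappa$ on more than half of $Q_u$. A given $y$ lies in at most $W(y)^p$ of the simplices, because the defining points of their $u$ are counted by $W(y)$. By Lemmas 6 and 7(b), the number of obstructed bounds is at most
$$\bigl(2\,\mathbb E[\Pi^p;\Pi\ge\kappa]/\sigma_p+o(1)\bigr)S.$$
This is at most $S$ for large $p$, since the Poisson tail is exponentially small in $\kappa$ and $\kappa\ge e^p$.

Consider the first $\lceil2\Theta p\ln p/\sigma_p\rceil$ rounds in each column of $\mathcal F$. An unobstructed $u$ survives them with probability at most $p^{-p}$. Given the instance, the expected number of such survivors is at most $S/2$. The columns use independent draws, and each contains $O(\Theta_k)$ of these bounds, apart from errors that sum to $o(S)$. Since $\sum_k\Theta_k^2=o(S^2)$, Chebyshev's inequality shows that w.h.p. at most $S$ survive.

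These rounds take $O(\kappa p\ln p/\sigma_p)\,S=O(p^{5/2}\ln^2p)\,S$ calls, and they leave $O(S)$ local upper bounds uncleared. Both implied constants are absolute. Now apply (2) and (13). □

**Theorem 4** (Comparison with standard scalarizations) *Fix $p\ge2$ and $\epsilon>0$. In models (A) and (B), w.h.p. every collection of monotone calls whose empty sets cover the search region of $Z_N$ has at least $((p-1)!-\epsilon)|Z_N|$ members.*

*Proof* Combine Proposition 1 with (13). □

This lower bound holds even if the calls are chosen with full knowledge of the instance.

## 6 Related search strategies and analyses

### 6.1 Decomposition and ranking

Local upper bounds and the bound $O(|Z_N|^{\lfloor p/2\rfloor})$ on the number of calls are treated by Klamroth et al. (2015) and Dächert et al. (2024). For $p=3$, Dächert and Klamroth (2015) prove a linear bound. The selection rules of Tamby and Vanderpooten (2021) and Dächert et al. (2024) save one call per nondominated point, which leaves one call per local upper bound. Proposition 1 adapts a familiar argument. Ehlers (2015) gives a corresponding bound for monotone feasibility oracles.

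Ranking by weighted sums is a classical part of two-phase methods; see Przybylski et al. (2010). Alternating between two ways of paying for a task is the rent-or-buy idea of competitive analysis (Karlin et al. 1988). Routine E, followed by a search of the remaining zones, resembles the random covering argument of Rogers (1957). Our contribution is the combination of these ideas with search zones, and the proof that it replaces a factorial number of calls per point by a polynomial one. We know of no earlier bound of this kind for subproblems without additional variables.

### 6.2 Random instances

Beier and Vöcking (2004), Moitra and O'Donnell (2011) and Goyal and Rademacher (2011) bound the expected number of nondominated points of random binary problems. They do not study calls per point. For independent points with independent coordinates, Fill and Naiman (2019) compute the expected number of local upper bounds, which they call generators. The density $t^pe^{-t}$ behind Theorem 4 is the Poisson form of their Lemma 7.2.

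Poisson limits for subset sums are known as local random energy model behavior (Bovier and Kurkova 2006; Borgs et al. 2009). The classification of tuples by rank in Lemma 2 follows that literature. Counting by maximum entropy and a local limit theorem is due in a related setting to Barvinok and Hartigan (2010). Reserving variables to fill gaps between subset sums is in the spirit of Lueker (1998).

## 7 Summary and further ideas

On the random problems studied here, the layer of level at most $V$ contains about $V$ outcomes per nondominated point. It also contains all but about $\Gamma(p,V)$ of the $(p-1)!$ local upper bounds per point. Listing this layer is much cheaper than examining its zones one by one. Algorithm 1 finds a suitable depth by itself, and its subproblems contain no additional variables.

The results have limits. They concern real coefficients, fixed $p$ and $n\to\infty$, and convergence may be slow. We report no experiments. Algorithm 1 still maintains all local upper bounds, so the saving is in solver calls and not in bookkeeping.

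Three questions remain open. Can the bookkeeping also be made polynomial in $p$ per point? Do the bounds extend to random assignment and travelling salesman problems? Can a generic method with linear subproblems achieve $o(p\log p)$ calls per nondominated point?
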